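# Two Players versus Three: Learning Nash Equilibria in General-Sum Symmetric Cone Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Zero-sum symmetric cone games can be solved in a number of rounds that depends on the rank of the cones and not on their dimension. We determine when this remains true for Nash equilibria of general-sum games. For two players, and more generally for pairwise interactions, a deterministic algorithm finds an $\varepsilon$-Nash equilibrium with a number of payoff-vector queries that depends only on the total rank and on $\varepsilon$. No monotonicity is assumed. For every fixed $N\ge3$, the picture reverses already for Euclidean balls in $\mathbb R^d$, whose cones have rank two. At a small constant accuracy, randomized algorithms need $\Theta(d^{N-1})$ queries, which is the cost of reading the entire game. The upper bound rests on an approximate fixed point theorem in Hilbert space. The lower bound stores a path of length $\Omega(d^{N-1})$ in a payoff tensor of bounded norm.

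## 1 Introduction

Mixed strategies, density matrices and vectors with bounded Euclidean norm are all trace-one elements of symmetric cones. Barakat et al. (2026) used this observation to define *symmetric cone games* (SCGs). They showed that one optimistic algorithm solves every two-player zero-sum SCG with bounded bilinear payoffs in $O(\log r/\varepsilon)$ rounds, where $r$ is the rank. A second-order cone has rank two in every dimension, so the dimension does not enter this bound at all.

They list non-zero-sum games as an open direction. There, low regret yields coarse correlated equilibria, and Nash equilibria require different methods. Finite games are known to be hard, but their rank equals their dimension, so they cannot tell us which parameter is responsible. We ask:

> *Does the rank alone control the number of rounds needed to learn a Nash equilibrium?*

The answer depends on whether three strategies are ever multiplied together. Our contributions are the following.

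- **A dimension-free algorithm for two players.** In any two-player or pairwise SCG, the number of rounds is bounded in terms of the rank and the accuracy (Theorem 1).
- **A fixed point theorem.** A bounded map of Hilbert space that is affine once finitely many linear and quadratic statistics are fixed has approximate fixed points (Theorem 2).
- **The price of accuracy.** The dimension-free bound cannot be polynomial in $1/\varepsilon$. For symmetric equilibria of two-player ball games it is exactly $2^{\Theta(1/\sqrt\varepsilon)}$ (Theorem 3).
- **A tight lower bound for three or more players.** Ball games with $N\ge3$ players need $\Theta(d^{N-1})$ rounds at constant accuracy, even if the players randomize and share all their observations (Theorem 4).

The appendices contain a discussion of earlier work and all proofs.

## 2 Preliminaries: Symmetric Cone Games, Equilibria, and Queries

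**Strategy sets.** Player $i$ has a Euclidean Jordan algebra (EJA) $\mathcal J_i$ with the trace inner product. The strategy set $\Delta_i$ is the trace-one slice of its cone of squares. We write $r=\sum_i\operatorname{rank}\mathcal J_i$.

Every EJA is a product of simple ones. A simple EJA of rank $\rho$ is either a spin factor $\mathbb R\times\mathbb R^d$ or has dimension at most $3\rho^2$, and there are finitely many of the latter kind for each $\rho$ (Faraut and Korányi, 1994, Chapter V).

**Payoffs.** Player $i$ receives $u_i(x)=\langle x_i,m_i(x)\rangle$.

- The game is *multilinear* if $m_i$ is multilinear in the other players' strategies and $|u_i|\le1$ on $\prod_j\Delta_j$.
- It is *pairwise* if $m_i(x)=\sum_{j\ne i}M_{ij}x_j$, with $|\langle x_i,M_{ij}x_j\rangle|\le1$ on $\Delta_i\times\Delta_j$.

Every two-player multilinear game is pairwise. A profile $x$ is an *$\varepsilon$-Nash equilibrium* if $\langle y-x_i,m_i(x)\rangle\le\varepsilon$ for all $i$ and $y\in\Delta_i$.

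**Ball games.** When $\mathcal J_i$ is a spin factor, we identify $\Delta_i$ with the unit ball of $\mathbb R^d$. Multilinear payoffs become multi-affine, and the equilibrium condition becomes $\|m_i(x)\|-\langle x_i,m_i(x)\rangle\le\varepsilon$.

**Queries.** A query, or round, submits a profile $x$ and returns $m_1(x),\dots,m_N(x)$ exactly. This is the feedback used by Barakat et al., pooled among the players.

## 3 Dimension-Free Learning in Two-Player and Pairwise Games

### 3.1 The Algorithm and Its Guarantee

Let $x^\circ$ be the profile of normalized identity elements, and let $H$ be the space of profiles with all traces zero. In a pairwise game, the projection of $m(x^\circ+z)$ onto $H$ has the form $a+Mz$. One query gives $a$. By rescaling, one further query gives $Mz$ for any chosen $z\in H$.

Decompose $H=H_0\oplus H_1\oplus\dots\oplus H_k$, where $H_1,\dots,H_k$ are the vector parts of the spin factors. Then $k\le r$ and $\dim H_0\le3r^2$. Let $\Pi_j$ be the orthogonal projection onto $H_j$. With $\beta=2\ln r/\varepsilon$, define the exponential-weights response
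$$F(z)=\left(\frac{\exp(\beta(a+Mz)_i)}{\operatorname{tr}\exp(\beta(a+Mz)_i)}\right)_{i}-x^\circ .\tag{1}$$

> **Symmetric Cone Krylov Search**
>
> Start from $V_0=H_0+\operatorname{span}\{\Pi_ja:j\le k\}$. For $n=0,1,\dots$:
>
> 1. Query $M$ on a basis of $V_n$. This determines $F$ on $V_n$.
> 2. If some $z\in V_n$ has $\|z-F(z)\|\le\varepsilon/(4r)$, return $x^\circ+F(z)$.
> 3. Otherwise set $V_{n+1}=V_n+\sum_j\Pi_jMV_n$.

**Theorem 1.** *For all $r$ and $\varepsilon>0$ there is a finite $Q(r,\varepsilon)$ such that, on every pairwise SCG of total rank $r$, the algorithm returns an $\varepsilon$-Nash equilibrium after at most $Q(r,\varepsilon)$ queries.*

The main step is to prove that approximate equilibria exist when the dimension is infinite. Lipschitz continuity does not suffice for this, since some Lipschitz self-maps of the Hilbert ball move every point by a fixed amount (Benyamini and Sternfeld, 1983). We use the special form of (1).

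**Theorem 2 (Approximate fixed points).** *Let $H=H_0\oplus\dots\oplus H_k$ be a real Hilbert space with $\dim H_0<\infty$. Let $w(z)=a+Mz$ with $M$ a bounded operator, and put*
$$\varphi(z)=\big(\Pi_0w(z),\|\Pi_1w(z)\|^2,\dots,\|\Pi_kw(z)\|^2\big).$$
*Let $b:H_0\times\mathbb R_+^k\to H_0$ and $c:H_0\times\mathbb R_+^k\to\mathbb R^k$ be continuous. If*
$$F(z)=b(\varphi(z))+\sum_{j=1}^kc_j(\varphi(z))\,\Pi_jw(z)\tag{2}$$
*is bounded on $H$, then $\inf_z\|z-F(z)\|=0$.*

Freezing the coefficients $c_j$ turns the fixed point equation into a linear system, and degree theory applies while that system is Fredholm. Where it stops being Fredholm, it has infinitely many approximate null vectors. We use these to build a barrier that solutions cannot cross.

**Remark.** The bound $Q(r,\varepsilon)$ comes from a compactness argument and is not explicit. The algorithm does not need to know it.

### 3.2 Dependence on the Accuracy

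A *symmetric* ball game has $m_1=a+Mx_2$ and $m_2=a+Mx_1$. An equilibrium is symmetric if $x_1=x_2$.

**Theorem 3.** *In every dimension, a symmetric $\varepsilon$-Nash equilibrium of a symmetric ball game can be found deterministically with $2^{O(1/\sqrt\varepsilon)}$ queries. For small $\varepsilon$ and sufficiently large dimension, randomized algorithms need $2^{\Omega(1/\sqrt\varepsilon)}$ queries to succeed with probability $1/2$. This lower bound also holds for finding any $\varepsilon$-Nash equilibrium of a general two-player ball game.*

## 4 Tight Lower Bounds for Three or More Players

In a multilinear ball game, $N(d+1)^{N-1}$ queries determine every payoff. For $N\ge3$, no algorithm improves on this by more than a constant factor.

**Theorem 4.** *For every $N\ge3$ there are $\varepsilon_N,c_N>0$ such that the following holds for all large $d$. Any randomized algorithm that finds an $\varepsilon_N$-Nash equilibrium with probability at least $1/2$ in every $N$-player multilinear game on unit balls of $\mathbb R^d$ makes at least $c_Nd^{N-1}$ queries in the worst case.*

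The proof stores $\Omega(d^{N-1})$ nearly orthogonal vectors in a tensor that maps each one to its neighbors on a path. The game uses this tensor a bounded number of times, and every approximate equilibrium reveals the end of the path. Gaussian noise ensures that one query advances only a bounded number of steps along it.

The same construction applies to two players when the rank grows.

**Corollary 5.** *At a sufficiently small constant accuracy, two-player multilinear games on $d\times d$ density matrices have randomized query complexity $\Theta(d^2)$.*

Here payoffs are bounded on product states, as in Section 2.

**Prior work.** Lower bounds for finite games with a fixed number of players (Fearnley and Savani, 2013; Göös and Rubinstein, 2018) need the rank to grow. Lower bounds for Brouwer fixed points (Hirsch et al., 1989) use general Lipschitz maps. In Theorem 4 every cone has rank two, and the payoff vectors are polynomials of degree $N-1$.

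## 5 Conclusion

For multilinear games, rank controls the query complexity of Nash equilibria exactly when there are at most two players. Three questions remain open:

- What is the growth rate of $Q(r,\varepsilon)$?
- Can simple uncoupled dynamics replace our coordinated algorithm?
- Does Theorem 4 have an analogue for running time or communication?

## A Related Work

**Learning from payoff vectors.** The query complexity of zero-sum games is studied by Hadiji et al. (2023), Karmarkar et al. (2026), and Wu and Fang (2026). Liu et al. (2026) obtain constant individual regret in finite general-sum games, which gives coarse correlated equilibria.

**Query complexity of Nash equilibria.** Babichenko (2016) proves bounds exponential in the number of players. The results of Göös and Rubinstein (2018) imply that a bimatrix game with $d$ actions requires $d^{2-o(1)}$ entry queries. Daskalakis et al. (2023) obtain bounds independent of the number of actions by restricting the allowed deviations. Theorem 1 allows all deviations.

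**Sources of the techniques.** Theorem 2 combines the finite-dimensional reduction used for quasilinear Fredholm maps (Fitzpatrick and Pejsachowicz, 1993) with the argument behind convexity of the essential numerical range (Li and Poon, 2009). The reduction to Krylov spaces in Theorem 3 is in the spirit of Chewi et al. (2023).

Theorem 4 uses four earlier ideas:

- the path-following field of Hirsch et al. (1989);
- higher-order associative memories (Newman, 1988; Chaudhry et al., 2023);
- imitation games (McLennan and Tourky, 2005);
- truncated likelihood ratios for adaptive queries (Simchowitz et al., 2018).

## B Proofs for Section 3

### B.1 Proof of Theorem 2

We use three standard facts. The first two are in Kato (1966, Section IV.5).

1. Operators with closed range and finite-dimensional kernel form an open set, on which the index is locally constant.
2. Every other bounded operator $T$ on $H$ has an orthonormal sequence $y_n$ with $Ty_n\to0$.
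3. Let $E$ be a smooth $m$-manifold without boundary, and let $\Psi:[0,1]\times E\to\mathbb R^m$ be continuous with compact zero set. If $\Psi_0$ is smooth and has exactly one zero, which is nondegenerate, then $\Psi_1$ has a zero. This is homotopy invariance of the degree modulo two.

Let $R=\sup\|F\|$, and fix any $\delta>0$ with $(R+\delta)^2<R^2+\frac12$. For $\lambda\in\mathbb R^k$ put
$$T_\lambda=I-\sum_j\lambda_j\Pi_jM.$$
Let $U$ be the connected component of $0$ in the open set $\{\lambda:T_\lambda\text{ is Fredholm}\}$. The index is zero on $U$. By facts 1 and 2, each $\lambda\in\partial U$ has an orthonormal sequence with $T_\lambda y_n\to0$. Let $P$ be a closed ball about $0$ that contains $c(\varphi(z))$ whenever $\|z\|\le R+1$.

**(i) The barrier.** We construct a continuous map $q=(q_0,\dots,q_k):\mathbb R^k\to\mathbb R_+^{k+1}$ with $q(0)=0$ and $q_0=R^2+1$ on $\partial U\cap P$. It will have the property that every $\lambda$ admits a weakly null sequence $y_n$ with
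$$\limsup\|T_\lambda y_n\|\le\delta,\qquad\|y_n\|^2\to q_0(\lambda),\qquad\|\Pi_jMy_n\|^2\to q_j(\lambda)\quad(j\ge1).\tag{3}$$

Cover $\partial U\cap P$ by finitely many open balls of a small radius $\delta'$ that avoid $0$ and have centers $\lambda^l\in\partial U$. Take continuous functions $\chi_l\ge0$ supported in these balls, with $\sum_l\chi_l\le1$ and equality on $\partial U\cap P$.

For each $l$, take an orthonormal sequence $y_n^l$ with $T_{\lambda^l}y_n^l\to0$. Pass to a subsequence along which $\|\Pi_jMy_n^l\|^2\to q_j^l$. Set $q_0^l=1$ and
$$q(\lambda)=(R^2+1)\sum_l\chi_l(\lambda)q^l.$$

Fix $\lambda$. The sequences are weakly null, so we may choose subsequences, one after another, such that $\langle Ay_n^l,Ay_n^{l'}\rangle\to0$ for $l\ne l'$ and every $A\in\{I,T_\lambda,\Pi_1M,\dots,\Pi_kM\}$. Then
$$y_n=\sum_l\sqrt{(R^2+1)\chi_l(\lambda)}\;y_n^l$$
has the required limits, and $\limsup\|T_\lambda y_n\|\le\sqrt{R^2+1}\,\|M\|\delta'$. For small $\delta'$ this gives (3).

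**(ii) Reduction to finite dimensions.** The set $D=\{\lambda\in U\cap P:q_0(\lambda)\le R^2+\frac12\}$ is compact and contains $0$. Surjectivity is an open condition. So there is a finite-dimensional $W\supseteq H_0+\operatorname{span}\{\Pi_ja\}$ such that $T_\lambda H+W=H$ for all $\lambda$ in an open set $U'$ with $D\subseteq U'\subseteq U$.

Because the index is zero,
$$E=\{(\lambda,z):\lambda\in U',\ T_\lambda z\in W\}$$
is a smooth vector bundle of total dimension $k+\dim W$. Write $s=\varphi(z)+(0,q_1(\lambda),\dots,q_k(\lambda))$ and define
$$\Psi_\theta(\lambda,z)=\Big(\lambda-\theta c(s),\ \ T_\lambda z-\theta b(s)-\sum_j\lambda_j\Pi_ja\Big)\in\mathbb R^k\times W .$$

**(iii) Degree.** Suppose $\Psi_\theta(\lambda,z)=0$, and put $z_n=z+y_n$ with $y_n$ as in (3). Since $y_n$ is weakly null and $H_0$ is finite-dimensional, $\varphi(z_n)\to s$. Hence
$$z_n-\theta F(z_n)=T_\lambda y_n+o(1).\tag{4}$$
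It follows that
$$\|z\|^2+q_0(\lambda)=\lim\|z_n\|^2\le(R+\delta)^2,\qquad\lambda=\lim\theta c(\varphi(z_n))\in P.$$
So every zero has $\lambda\in D$ and $\|z\|\le R+1$, and the zero set is compact.

The only zero of $\Psi_0$ is $(0,0)$, and it is nondegenerate because $T_0=I$. Thus $\Psi_1$ has a zero, and (4) gives $\inf\|z-F(z)\|\le\delta$. ∎

### B.2 Proof of Theorem 1

**Correctness.** The normalization of the payoffs gives $|\langle z',Mz\rangle|\le\|z'\|_{\operatorname{tr},1}\|z\|_{\operatorname{tr},1}$. Hence $\|M\|\le r$, and similarly $\|a\|\le r^2$.

Put $\delta=\varepsilon/(4r)$. Each component of the output $x=x^\circ+F(z)$ maximizes the payoff against $x^\circ+z$ plus $1/\beta$ times the entropy. It is therefore a $(\ln r)/\beta$-best response to $x^\circ+z$. Replacing $x^\circ+z$ by $x$ changes the gain of any deviation by at most $2r\delta$. So $x$ is an $\varepsilon$-Nash equilibrium.

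**The response has the form (2).** In a spin factor,
$$\exp(t,w)=e^t\Big(\cosh\|w\|,\ \frac{\sinh\|w\|}{\|w\|}\,w\Big).$$
Thus (1) has the form (2), and $\|F\|\le\sqrt r$. The functions $b$ and $c$ depend only on $\beta$ and on the *type* of the game. By this we mean each player's list of simple factors, with the dimensions of the spin factors forgotten. There are finitely many types of total rank $r$.

**Termination.** We have $\dim V_n\le(3r^2+r)(r+1)^n$, so it suffices to bound the number of stages. If there were no bound, there would be games $G_1,G_2,\dots$ of a single type such that the algorithm has not stopped by stage $n$ on $G_n$.

In each game, apply all words in $M,\Pi_0,\dots,\Pi_k$ to $a$ and to a fixed orthonormal basis of $H_0$. Pass to a subsequence along which all inner products between these vectors converge.

The limiting Gram matrix defines a Hilbert space. This space carries an operator $M$ of norm at most $r$ and mutually orthogonal projections $\Pi_j$ summing to $I$, with the same $H_0$. Indeed, each of these properties is a family of closed conditions on finitely many Gram entries. Define $F$ on this space by (2).

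For a fixed finite combination $z$ of words, both $\|F(z)\|$ and $\|z-F(z)\|$ are continuous functions of finitely many Gram entries. Such combinations are dense, so $\|F\|\le\sqrt r$ in the limit. By Theorem 2, one of them satisfies $\|z-F(z)\|<\delta$. The same combination satisfies this inequality in $G_n$ for large $n$, and it lies in $V_n$. This is a contradiction. ∎

### B.3 Proof of Theorem 3

Write $g=a+My$ and $\operatorname{gap}(y)=\|g\|-\langle g,y\rangle$. We have $\|a\|,\|M\|\le1$. If $\|y\|=1$ and $\lambda>0$, the inequality $\|g\|\le(\|g\|^2+\lambda^2)/(2\lambda)$ gives
$$\operatorname{gap}(y)\le\|g-\lambda y\|^2/(2\lambda).\tag{5}$$

**Upper bound.** Query $M$ on $K_n=\operatorname{span}\{a,Ma,\dots,M^na\}$. Let $\lambda_0\ge\varepsilon$ be the smallest number such that
$$\|(\lambda-M)v\|\ge\sqrt{\varepsilon\lambda}\,\|v\|\qquad\text{for all }v\in K_n,\ \lambda\in[\lambda_0,4].$$

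Call a polynomial $R$ of degree at most $m$ *good at $\lambda$* if $R(\lambda)=1$ and $\|R(M)v\|\le\|v\|/4$ on $K_{n-m}$. The polynomial $t/4$ is good at $4$.

Suppose $R$ is good at $\lambda\in[\lambda_0,4]$, and put $S(t)=(1-R(t))/(\lambda-t)$. Then $\|S(M)v\|\le\frac54\|v\|/\sqrt{\varepsilon\lambda}$ on $K_{n-m}$. For $|\lambda'-\lambda|\le\sqrt{\varepsilon\lambda}/5$, the polynomial
$$1-(\lambda'-t)S(t)=R(t)-(\lambda'-\lambda)S(t)$$
equals $1$ at $\lambda'$ and has norm at most $1/2$ on $K_{n-m}$. Its square is good at $\lambda'$, with degree at most $2m$.

A full step lowers $\sqrt\lambda$ by at least $\sqrt\varepsilon/10$. So every $\lambda\in[\lambda_0,4]$ has a good polynomial of degree $2^{O(1/\sqrt\varepsilon)}$. Raise it to the power $O(\log(1/\varepsilon))$ and apply the corresponding $S(M)$ to $a$. For a suitable $n=2^{O(1/\sqrt\varepsilon)}$, this gives $y(\lambda)\in K_n$ with
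$$\|(\lambda-M)y(\lambda)-a\|<\varepsilon.$$
This condition is open in $\lambda$ and convex in $y$, so a partition of unity makes $y(\lambda)$ continuous. Also $\|y(4)\|<1$. There are three cases.

- If $\|y(\lambda)\|=1$ for some $\lambda$, then (5) gives a gap of at most $\varepsilon$.
- Otherwise, if $\lambda_0=\varepsilon$, then $\|g\|\le2\varepsilon$ at $y(\lambda_0)$, and the gap is at most $4\varepsilon$.
- Otherwise some unit $v\in K_n$ has $\|(\lambda_0-M)v\|=\sqrt{\varepsilon\lambda_0}$. Choose $|t|\le2$ with $\|y(\lambda_0)+tv\|=1$. By (5), this point has gap at most $5\varepsilon$.

Rescaling $\varepsilon$ proves the upper bound.

**Lower bound.** Consider an algorithm that makes $q$ queries, and let $w=8\sqrt\varepsilon$. Let $U\subset\mathbb C$ consist of the left, top and bottom sides of the rectangle $[-2w,\frac12]\times[-2w,2w]$. Let $\mu$ be a small absolute constant times area measure on the $w$-neighborhood of $U$. Its support has distance $w$ from $[0,\infty)$, and
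$$\int|\lambda-\zeta|^{-2}\,d\mu(\zeta)\le1/64\qquad(\lambda\ge0).$$

Approximate $\mu$ by a finitely supported, conjugation-invariant measure on the same set. We can do this while preserving, up to a factor two, the integrals above and all integrals $\int|P|^2d\mu$ with $\deg P\le q+1$. Let $(M_0,a_0)$ be a real normal matrix and a vector with this spectral measure. Let $D$ be the direct sum of many copies of $M_0$, with $a_0$ in the first copy. Set $M=ODO^\top$ and $a=Oa_0$, where $O$ is a Haar orthogonal matrix.

Suppose $\operatorname{gap}(y)\le\varepsilon$, and let $\lambda=\|g\|\le1$. Then $\|g-\lambda y\|^2\le2\varepsilon$, so
$$\|y\|\le\|(\lambda-M)^{-1}a\|+\sqrt{2\varepsilon}/w\le\tfrac12.$$
It follows that $\|a+My\|\le2\varepsilon$.

Reveal $O$ only as needed. The image under $O^\top$ of a new direction is the normalized projection of a fresh Gaussian vector $g_j$ onto the unrevealed subspace. By induction, the output satisfies
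$$O^\top y\in\operatorname{span}\{D^ia_0,\ D^ig_j:i\le q,\ j\le q+1\}.$$
As the number of copies grows, the law of large numbers shows that the span of the vectors $D^ig_j$ becomes orthogonal to the first copy. So, with probability tending to one, success yields a polynomial $P$ of degree at most $q+1$ with $P(0)=1$ and $\int|P|^2d\mu=O(\varepsilon^2)$.

The mean value inequality on discs of radius $w$ gives $|P|\le1/2$ on $U$ for small $\varepsilon$. Bernstein's growth bound from the top side then gives $|2P|\le C^{q+1}$ on the rectangle. The harmonic function
$$e^{\operatorname{Re}\zeta/(2w)}\cos\big(\operatorname{Im}\zeta/(2w)\big)$$
is positive on the rectangle, equals $1$ at $0$, and exceeds $\frac12e^{1/(4w)}$ on the right side. Comparing $\ln|2P|$ with a multiple of it gives
$$\ln2\le2(q+1)e^{-1/(4w)}\ln C.$$
Hence $q\ge2^{\Omega(1/\sqrt\varepsilon)}$.

For the last claim, use the game $m_1=g=a+Mx_2$, $m_2=x_1$. At an $\varepsilon$-equilibrium, either $\|g\|\le4\varepsilon$, or
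$$\big\|x_2-g/\|g\|\big\|^2=O(\varepsilon/\|g\|)\quad\text{and}\quad1-\|x_2\|\le2\varepsilon.$$
In both cases $\operatorname{gap}(x_2)=O(\varepsilon)$. ∎

## C Proofs for Section 4

Put $p=N-1\ge2$. The constants $c,C>0$ depend only on $p$ and may change from line to line. An integer $h$, proportional to $d$, tends to infinity. The parameters $\eta,\delta,\sigma,c_0,\gamma,\varepsilon,\ell,\zeta$ below are chosen in that order, and none depends on $h$.

### C.1 Storing a Path in a Bounded Tensor

Let $a_{v,j}$, for $v\ge0$ and $1\le j\le p$, be independent uniform unit vectors in $\mathbb R^h$. Define the *codeword* $a_v=p^{-1/2}(a_{v,1},\dots,a_{v,p})$. For $x=(x_1,\dots,x_p)\in\mathbb R^{ph}$ put
$$k(x)=p^{p/2}x_1\otimes\dots\otimes x_p,\qquad s_v=k(a_v),$$
$$\mu_v(x)=\langle s_v,k(x)\rangle,\qquad\nu_v(x)=\sum_j\langle a_{v,j},x_j\rangle^2.$$
For unit $x$, the AM–GM inequality gives $\|k(x)\|\le1$ and $|\mu_v|\le\nu_v^{p/2}\le\nu_v$.

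We also need to distinguish $a_v$ from $-a_v$. Take a bilinear map $B_0:\mathbb R^h\times\mathbb R^h\to\mathbb R^h$ with independent $\mathcal N(0,1/h)$ coefficients. Put $B(x)=pB_0(x_1,x_2)$ and $o_v=B(a_v)$. A net argument gives $\|B_0\|\le C$ with probability $1-o(1)$.

For any such $B_0$, each $y\in\{a_v,o_v\}$ has norm at most $C$. Moreover, for fixed unit vectors $w$ and $u\ge0$,
$$\Pr(|\langle y,w\rangle|\ge u)\le2e^{-chu^2},\qquad\Pr(|\langle s_v,w\rangle|\ge u)\le Ce^{-chu}.\tag{6}$$
The first bound is the spherical tail bound, applied conditionally on $a_{v,2}$ in the case of $o_v$. For the second, apply the spherical moment bound one factor at a time to get $\|\langle s_v,w\rangle\|_{L^q}\le(Cq/h)^{p/2}$, and use $p\ge2$.

Let $n=\lfloor c_0h^p\rfloor$, and set $y_v^+=a_{v+1}$, $y_v^-=a_{v-1}$ and $y_v^\circ=o_{v+1}$. For $i\in\mathbb Z_5$ and $*\in\{+,-,\circ\}$ define
$$M_i^*=\sum_{1\le v\le n,\ v\equiv i}y_v^*s_v^\top+\frac{\sigma}{\sqrt h}G_i^*,\qquad S_i^*(x)=M_i^*k(x),$$
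where the $G_i^*$ are independent standard Gaussian matrices. Let $\mathbf M$ be these fifteen matrices stacked vertically.

**Lemma 6 (Retrieval).** *For each $\delta>0$ there are $\sigma,c_0>0$ such that the following holds with probability $1-o(1)$.*

1. *For $u\ne v$ up to $n+1$, we have $|\langle a_{u,j},a_{v,j}\rangle|=o(1)$ and $\frac12\le\|o_v\|\le2$.*
2. *Each $S_i^*$ has norm at most $C$ as a $p$-linear map.*
3. *For all unit $x$ and all $v\equiv i$ in $[1,n]$,*
$$\|S_i^*(x)-\mu_v(x)y_v^*\|\le2(1-\nu_v(x))+\delta,\tag{7}$$
$$\|S_i^+(x)\|^2\le\max_{1\le u\le n,\ u\equiv i}\nu_u(x)+\delta.\tag{8}$$

*Proof.* Part 1 follows from standard tail bounds and a union bound.

Fix $i$, $*$ and unit vectors $x,w$. The variables $X_v=\mu_v(x)\langle y_v^*,w\rangle$, for $v\equiv i$, are independent and symmetric. Put $Y_v=\nu_v(x)+\langle y_v^*,w\rangle^2$. Then $|X_v|\le Y_v^{(p+1)/2}$, and $\mathbb Ee^{c_1hY_v}\le2$ for some $c_1=c_1(p)>0$.

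Call $v$ *light* if $|X_v|\le\theta$, where $\theta<1$, and *heavy* otherwise. A light term satisfies $|X_v|\le\theta^{1/3}Y_v$. If $K\theta^{1/3}\le c_1/2$, symmetry gives
$$\mathbb E\exp(KhX_v\mathbf 1_{\rm light})\le1+K^2h^2\,\mathbb E\big[Y_v^{p+1}e^{c_1hY_v/2}\big]\le1+CK^2h^{1-p}.$$
Suppose $c_0CK^2\le1$. Then the sum of the light terms exceeds $\delta'$ in absolute value with probability at most $2e^{h-K\delta'h}$. The Gaussian term does so with probability at most $2e^{-\delta'^2h/(2\sigma^2)}$.

Choose $K$ large, and then $\theta\le\delta'$, $c_0$ and $\sigma$ small. A union bound gives
$$\Big|\langle S_i^*(x),w\rangle-\sum_{v\text{ heavy}}X_v\Big|\le2\delta'$$
for all $x,w$ in $\delta'$-nets of the unit spheres, since there are at most $(3/\delta')^{2ph}$ pairs.

By Part 1, any set of boundedly many indices satisfies $\sum\nu_u(x)\le1+o(1)$ and $\sum\langle a_{u+1},w\rangle^2\le1+o(1)$. A heavy index has $\nu_u\ge\theta/2$, so there are boundedly many heavy indices. Therefore
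$$\sum_{u\text{ heavy},\,u\ne v}|X_u|\le2(1-\nu_v)+o(1).$$
For $*=+$, Cauchy–Schwarz also bounds the heavy sum by $(\max_u\nu_u)^{1/2}+o(1)$.

These estimates give the scalar forms of (7) and (8) on the nets, with error $O(\delta')$. In particular the form is bounded by $3$ there. Its supremum $\Lambda$ satisfies $\Lambda\le3+C\delta'\Lambda$, which proves Part 2 for small $\delta'$. All the functions involved are now $C$-Lipschitz, so the estimates extend to the spheres. Take $\delta'=c\delta$. ∎

Sections C.2–C.4 assume the conclusions of Lemma 6.

### C.2 A Map Whose Fixed Points Reveal the End of the Path

Work in $\mathbb Re\oplus(\mathbb R^{ph})^5$, and place $a_v$ in block $v\bmod5$. Any five consecutive codewords are then orthonormal. Call $z$ *terminal* if one of its blocks, normalized to a unit vector $x$, satisfies $|\mu_v(x)|\ge1/2$ for some $v\in\{n-2,n-1,n\}$.

Let $\phi$ be the centered quadratic B-spline. It is $C^{1,1}$, is supported on $[-\frac32,\frac32]$, and is at least $1/8$ on $[-1,1]$. It satisfies $\sum_v\phi(t-v)=1$ and $\sum_vv\phi(t-v)=t$. Put $b_v=-ve$ for $v\le0$ and $b_v=a_v$ for $v\ge1$, and define
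$$\Gamma(t)=\sum_v\phi(t-v)b_v,\qquad t\le n+\tfrac12.$$
For $t\le-\frac12$ we have $\Gamma(t)=-te$, and the $e$-coordinate of $\Gamma$ is nonincreasing everywhere.

We also have
$$\|\Gamma(t)-\Gamma(t')\|\ge c\min(|t-t'|,1).$$
For $|t-t'|\le6$, the two identities for $\phi$ express $t-t'$ as a bounded linear functional of $\Gamma(t)-\Gamma(t')$. For larger gaps, either the $e$-coordinates differ by a constant, or one point has weight at least $1/2$ on a codeword absent from the other.

Fix a small $\eta=\eta(p)\le1/200$, and suppose $\rho=\operatorname{dist}(z,\Gamma)\le3\eta$. The parameters $t$ with $\|z-\Gamma(t)\|\le3\eta$ lie in an interval of length $O(\eta)$. On that interval, $\|z-\Gamma(t)\|^2$ is strictly convex. So the nearest point $\pi=\Gamma(t(z))$ is unique and continuous in $z$. Let $\tau$ be the unit tangent there.

If $|t(z)-v|\le1$ and $v\ge1$, then block $v\bmod5$ of $z$ has norm at least $1/10$, and its normalization is within $48\eta$ of $a_v$. In particular, a nonterminal $z$ has $t(z)<n-3$, and so $\pi-z\perp\tau$.

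Put $\kappa=\min(1,\max(0,\rho/\eta-2))$ and $\psi=\max(1-\rho/\eta,-1)$. Define
$$\tilde f(z)=(1-\kappa)(\pi+\psi\tau)+5\kappa e,$$
with $\tilde f(z)=5e$ when $\rho\ge3\eta$. Let $f$ be $\tilde f$ with its $e$-coordinate capped at $4$. Then $\|f\|\le5$.

**Lemma 7.** *Every nonterminal $z$ satisfies $\|f(z)-z\|\ge\eta/2$.*

*Proof.* Suppose not. Then $\langle z,e\rangle\le4+\eta$ and $\|z\|\le6$.

If the cap is active, then $\langle z,e\rangle\ge4-\eta$. So either $\kappa=1$ or $\pi$ lies on the straight part of $\Gamma$, and in both cases $f(z)=4e$. This forces $\rho<\eta/2$, so $\kappa=0$ and $\psi\ge1/2$. Then $\langle\tilde f(z),e\rangle\le4+\eta-\frac12$, which contradicts the cap being active.

Otherwise,
$$f(z)-z=(1-\kappa)(\pi-z+\psi\tau)+\kappa(5e-z).$$
If $\kappa=0$, orthogonality shows that the norm is at least $\max(\rho,|\psi|)\ge\eta/2$. If $\kappa>0$, then $\psi=-1$, and the $e$-coordinate is at least $\kappa/2-3\eta$. This forces $\kappa\le7\eta$. But then the norm is at least $1-12\kappa\ge1/2$. ∎

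### C.3 Computing the Map with a Bounded Circuit

A *circuit* has scalar and vector wires. Its gates are affine maps of bounded norm, scalar multiplication, inner products, $B$, and the maps $S_i^*$. Every gate has degree at most $p$. We allow $a_1,\dots,a_4$ as constants. Put
$$\vartheta(y)=\frac{12y}{1+\|y\|^2},$$
so that $\|\vartheta\|\le6$.

**Lemma 8.** *For small enough $\delta$, there is a circuit $g$, of size independent of $h$, such that $\|\vartheta(g(z))-f(z)\|\le\eta/8$ for all nonterminal $z$ with $\|z\|\le7$.*

*Proof.* We may also use fixed continuous functions of boundedly many scalars. All wires are bounded independently of $h$, so the Weierstrass theorem replaces these functions by circuits of bounded size, with arbitrarily small error. We omit the subscripts of $S_i^*$, which are determined by the block.

**(i) Localization.** Write $\tilde f=5e+\sum_vf_v$, where
$$f_v(z)=(1-|t(z)-v|)_+\,(1-\kappa)(\pi+\psi\tau-5e).$$
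The term $f_v$ is determined by the restriction of $\Gamma$ to $[v-\frac32,v+\frac32]$. For $3\le v\le n-3$, it is therefore a combination of $e,a_{v-2},\dots,a_{v+2}$. Its coefficients are continuous functions of $\|z\|^2$ and the five numbers $\langle z,a_{v+j}\rangle$. These functions depend on neither $v$ nor $h$, and we extend them continuously to $\mathbb R^6$.

In the same way, $\sum_{v\le2}f_v$ can be computed from $e,a_1,\dots,a_4$.

**(ii) Decoding.** Let $\hat S^\pm=S^\pm/\max(\|S^\pm\|,\frac12)$. Suppose a unit vector $x$ has $\|x-a_v\|\le u\le u_0$, where $u_0=u_0(p)$ is small. Then $1-\nu_v\le u^2$ and $\mu_v\ge3/4$. By (7),
$$\|\hat S^\pm(x)-a_{v\pm1}\|\le6u^2+3\delta\le u/2+3\delta.$$
For $3\le v\le n-3$, alternating $\hat S^+$ and $\hat S^-$ a total of $O(\log(1/\delta))$ times recovers $a_v$ within $O(\delta)$. Further steps recover $a_{v-2},\dots,a_{v+2}$ to the same accuracy.

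**(iii) Testing.** For unit $x$ define
$$\Delta(x)=\big|1-\|S^+(x)\|\big|+\|S^\circ(x)-B(S^+(x))\|+\|S^-(S^+(x))-x\|.$$
If $\|x-a_v\|\le u$ with $1\le v<n$, then (7) and Lipschitz continuity give $\Delta(x)\le C(u+\delta)$.

Conversely, let $x$ be a normalized block of a nonterminal $z$, and suppose $\Delta(x)\le u$ with $u$ small. By (8), some $v$ has $\nu_v\ge1-O(u+\delta)$. By (7),
$$S^+(x)=\mu_va_{v+1}+O(u+\delta),\qquad|\mu_v|=1-O(u+\delta).$$
Since $z$ is nonterminal, $v\le n-3$. The map $B$ is even and $\|o_{v+1}\|\ge\frac12$, so the second term of $\Delta$ forces $\mu_v>0$. The third term then gives $\|x-a_v\|\le C(u+\delta)$.

**(iv) Assembly.** Choose $u_1=u_1(p)$ so that, for small $\delta$, the condition $\Delta(x)\le2u_1$ implies $\|x-a_v\|\le u_0$. We take $\eta$ and $\delta$ small relative to $u_1$. Give each block a continuous weight in $[0,1]$ with the following properties.

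- It is $1$ if the block has norm at least $1/10$, $\Delta(x)\le u_1$, and $x$ has distance at least $1$ from $a_1$ and $a_2$.
- It is $0$ if the block has norm at most $1/16$, or $\Delta(x)\ge2u_1$, or $x$ is within $1/2$ of $a_1$ or $a_2$.

Evaluate the formula from (i) on the decoded codewords, and multiply it by this weight.

If the weight is positive, the block decodes to a unique $v\in[3,n-3]$, and $f_{v'}(z)=0$ for every other $v'\ge3$ in its class. If $f_v(z)\ne0$ for some $v\ge3$, the weight of its block is $1$. Thus the five weighted terms sum to $\sum_{v\ge3}f_v(z)$, with an error that tends to zero with $\delta$, uniformly in $h$.

Finally, add the remaining terms of $\tilde f$, cap the $e$-coordinate, and apply $w\mapsto w/(6+\sqrt{(36-\|w\|^2)_+})$. This last map is a right inverse of $\vartheta$ on the ball of radius $6$. ∎

### C.4 From the Circuit to a Game

Write the wires of $g$ as $y_l=G_l(z,y_1,\dots,y_{l-1})$ for $l\le L$, with output $y_L$. Add a scalar $\alpha$. For $\omega=(z,\alpha,y_1,\dots,y_L)$ define
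$$\Phi(\omega)=(12y_L-\alpha z,\ \|y_L\|^2,\ G_1,\dots,G_L).$$
This map has degree at most $p$. Homogenizing each gate gives a $p$-linear map $\bar\Phi$ with $\bar\Phi((1,\omega),\dots,(1,\omega))=\Phi(\omega)$. Its norm is bounded independently of $h$.

Each player chooses a point $x_i=(t_i,w_i)$ of the unit ball, in dimension $1+\dim\omega=O(h)$. Put $\tilde x_i=(t_i,w_i/\gamma)$, and define
$$m_1=\big(1,\ \gamma\bar\Phi(\tilde x_2,\dots,\tilde x_N)\big),\qquad m_i=x_1\quad(i\ge2).\tag{9}$$
The payoffs are bounded independently of $h$. Normalizing them to $[-1,1]$ therefore changes the accuracy by a constant factor. Given $B$ and $a_1,\dots,a_4$, a payoff query can be answered with $O(1)$ products $\mathbf Mq$.

**Lemma 9.** *For small $\gamma$, and then small $\varepsilon$, every $\varepsilon$-Nash equilibrium of (9) has $m_1=(1,\gamma\omega)$ where the $z$-component of $\omega$ is terminal.*

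*Proof.* Since $\|m_1\|\ge1$, the strategy $x_1$ is within $O(\sqrt\varepsilon)$ of $t(1,\gamma\omega)$, where $t=(1+\gamma^2\|\omega\|^2)^{-1/2}$. The same then holds for every $x_i$. Substituting in (9) gives
$$\omega=s\,\Phi(\omega)+O_\gamma(\sqrt\varepsilon),\qquad s=t^p\in(0,1].\tag{10}$$
The vector $\omega$ is bounded in terms of $\gamma$. Eliminating $\alpha$ from the first two components of (10) gives
$$z=\vartheta(sy_L)+O_\gamma(\sqrt\varepsilon).$$
So $\|z\|\le7$ for small $\varepsilon$.

Induction along the wires now bounds $\|\omega\|$ independently of $\gamma$. Hence $s=1-O(\gamma^2)$, and $y_L=g(z)+O(\gamma^2)+O_\gamma(\sqrt\varepsilon)$. It follows that $\|z-\vartheta(g(z))\|\le\eta/8$. By Lemmas 7 and 8, $z$ is terminal. ∎

### C.5 The End of the Path Stays Hidden

**Lemma 10.** *There is $c_2>0$, independent of $h$, with the following property. Let an algorithm know $B,a_1,\dots,a_4$ and make $Q\le c_2h^p$ adaptive queries $q\mapsto\mathbf Mq$. Let $P_Q$ project onto the span of its queries. With probability $1-o(1)$, we have $\|P_Qs_v\|<1/2$ for $v\in\{n-2,n-1,n\}$.*

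*Proof.* Fix the algorithm's randomness, and fix $B_0$ with $\|B_0\|\le C$. We may assume the queries are orthonormal. Let $P_t$ project onto the first $t$ queries. Then $P_{t+1}$ is determined by the first $t$ answers. Put $e_t(v)=\|P_ts_v\|^2$.

A *window* is a set of $\ell$ consecutive integers, where $\ell>4$ is even. Let $\mathcal E_t$ be the event that
$$\sum_{v\in I}e_t(v)\le\zeta\qquad\text{for every window }I\subseteq[\ell(t+1),\,2n-\ell t].$$
The event $\mathcal E_0$ always holds. For $\zeta<1/4$ and small $c_2$, the event $\mathcal E_Q$ implies the lemma. It therefore suffices to prove $\Pr(\mathcal E_t\setminus\mathcal E_{t+1})\le e^{-\Omega(h)}$.

**(i) Isolating a short piece of the path.** Suppose $\mathcal E_t$ holds and a window $I$ violates $\mathcal E_{t+1}$. Each of the two adjacent windows contains an edge $\{u,u+1\}$ with
$$e_t(u)+e_t(u+1)\le2\zeta/\ell.\tag{11}$$
Call these the *cut edges*. Let $J\supseteq I$ be the interval between them, including their inner endpoints. One parity class $A$ of $J$ satisfies
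$$\sum_{v\in A\cap I}e_{t+1}(v)>\zeta/2.\tag{12}$$
There are polynomially many choices of $I$, the cut edges and $A$, so we fix them.

Let $\mathcal B$ be the event (12). Let $\mathcal G$ be the event that (11) holds for both cut edges, and that the sum of $e_t(v)$ over $J$ and its two neighbors is at most $3\zeta$. We must bound $\Pr(\mathcal B\cap\mathcal G)$.

Condition on all codewords outside $J$, which include $a_1,\dots,a_4$. Let $\theta=(a_v)_{v\in J}$. The part $Z_\theta$ of $\mathbf M$ that depends on $\theta$ is a sum of $O(\ell)$ terms $ys_v^\top$. In each term, $y$ depends only on one neighbor of $v$, so the term belongs to an edge. On $\mathcal G$ we have
$$\|Z_\theta P_t\|_F^2\le C\ell\zeta.\tag{13}$$

**(ii) A reference law.** Let $\Pr_0$ be the law obtained by deleting $Z_\theta$ from $\mathbf M$. Under this law, the transcript is independent of $\theta$.

Since $\mathbb Es_vs_v^\top=h^{-p}I$, the sum in (12) has conditional mean at most $\ell c_2$. We choose $c_2$ last, so that this is at most $\zeta/8$. The square root of the sum is $\sqrt p$-Lipschitz on a product of spheres.

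A $1$-Lipschitz function on any finite product of unit spheres of $\mathbb R^h$ exceeds its mean by $u$ with probability at most $e^{-chu^2}$ (Ledoux, 2001). Hence
$$\Pr\nolimits_0(\mathcal B)\le e^{-c_3h\zeta},\tag{14}$$
where $c_3$ depends only on $p$.

For a fixed matrix $Z$, let $L(Z)$ be the likelihood ratio of the first $t$ answers when $Z$ is added to the reference matrix. Put $\beta=h/\sigma^2$. Orthonormal queries receive fresh Gaussian noise, so
$$\mathbb E_0L(Z)=1,\qquad L(Z)L(Z')=L(Z+Z')\,e^{\beta\langle ZP_t,Z'P_t\rangle}.\tag{15}$$

**(iii) Resampling alternate codewords.** Let $\theta'$ agree with $\theta$ on $A$ and be sampled independently on $J\setminus A$. Let $\mathcal G'$ be the corresponding copy of $\mathcal G$. The event $\mathcal B$ depends on $\theta$ only through the codewords in $A$. Averaging over the others and applying Cauchy–Schwarz gives
$$\Pr(\mathcal B\cap\mathcal G)^2\le\Pr\nolimits_0(\mathcal B)\;\mathbb E_0\big[L(Z_\theta)L(Z_{\theta'})\mathbf 1_{\mathcal G\cap\mathcal G'}\big].\tag{16}$$

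Expand $\langle Z_\theta P_t,Z_{\theta'}P_t\rangle$ into $O(\ell^2)$ products $\langle y,y'\rangle\langle P_ts,P_ts'\rangle$. On $\mathcal G\cap\mathcal G'$, the products in which both terms belong to cut edges contribute at most $C\zeta/\ell$.

In any other product, one term belongs to an edge inside $J$. By symmetry, say it is the primed term. Exactly one of $y'$ and $s'$ comes from $J\setminus A$. Under $\Pr_0$, that vector is independent of everything else in the product. If the product exceeds $\zeta^{5/4}$ in absolute value on $\mathcal G\cap\mathcal G'$, one of the following occurs.

- The independent vector is $y'$, and $|\langle y,y'\rangle|\ge\zeta^{1/4}/3$. By (6), this has probability at most $2e^{-ch\zeta^{1/2}}$.
- The independent vector is $s'$, and its inner product with $P_ts/\|P_ts\|$ is at least $c\zeta^{3/4}$ in absolute value. By (6), this has probability at most $Ce^{-ch\zeta^{3/4}}$.

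Thus, outside an event of probability at most $C\ell^2e^{-ch\zeta^{3/4}}$, we have on $\mathcal G\cap\mathcal G'$
$$\langle Z_\theta P_t,Z_{\theta'}P_t\rangle\le\xi:=C\zeta/\ell+C\ell^2\zeta^{5/4}.$$
By (15), this part contributes at most $e^{\beta\xi}$ to the expectation in (16).

Equations (13) and (15) also give
$$\mathbb E_0\big[L(Z_\theta)^2L(Z_{\theta'})^2\mathbf 1_{\mathcal G\cap\mathcal G'}\big]\le e^{C\beta\ell\zeta}.$$
By Cauchy–Schwarz, the exceptional event therefore contributes at most
$$C\ell\exp\big(Ch\ell\zeta/\sigma^2-ch\zeta^{3/4}\big).\tag{17}$$

Choose $\ell$ large in terms of $\sigma$, and then $\zeta$ small. This ensures that $\beta\xi\le c_3h\zeta/2$ and that (17) is at most $1$ for large $h$. Combining (14) and (16) gives
$$\Pr(\mathcal B\cap\mathcal G)^2\le2e^{-c_3h\zeta/2}.$$
A union bound over the polynomially many choices completes the proof. ∎

### C.6 Proofs of Theorem 4 and Corollary 5

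**Theorem 4.** Choose $h=\Theta(d)$ so that the game (9) fits in dimension $d$, padding with unused coordinates. By Lemma 6, its normalized version is a valid game with probability $1-o(1)$.

Suppose an algorithm finds an $\varepsilon_N$-equilibrium with $T$ payoff queries. By Lemma 9, one more payoff query produces a terminal point $z$. Query $\mathbf M$ on $k(x)$ for each nonzero normalized block $x$ of $z$. After $O(T+1)$ queries to $\mathbf M$ in total, we then have $\|P_Qs_v\|\ge1/2$ for some $v\in\{n-2,n-1,n\}$, with probability at least $\frac12-o(1)$. Lemma 10 forces $T=\Omega(h^p)=\Omega(d^{N-1})$. ∎

**Corollary 5.** A total of $O(d^2)$ queries determines the game. For the lower bound take $p=2$, and extend $\bar\Phi$ linearly from $xx^\top$ to symmetric matrices. In the Hermitian case, apply it to the real part.

Let $D_\gamma=\operatorname{diag}(1,\gamma^{-1}I)$. For density matrices $X_1,X_2$, put $w=\gamma\bar\Phi(D_\gamma X_2D_\gamma)$ and
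$$m_1=\begin{pmatrix}\operatorname{tr}X_2&w^\top\\w&0\end{pmatrix},\qquad m_2=X_1.$$
These payoffs are bounded independently of $h$. Each payoff query again costs $O(1)$ products $\mathbf Mq$, and Lemma 10 allows arbitrary vectors $q$.

The top eigenvalue $\lambda$ of $m_1$ is at least $1$, and all others are at most $0$. Write its unit eigenvector as $t(1,\gamma\omega)$. The eigenvalue equation gives $w=\lambda\gamma\omega$ and $1/\lambda=1-\gamma^2\|\omega\|^2$.

At an $\varepsilon$-equilibrium, both $X_1$ and $X_2$ are within $O(\sqrt\varepsilon)$ of the top eigenprojection in trace norm. So (10) holds with $s=t^2/\lambda\in(0,1]$. When $\omega$ is bounded, $s=1-O(\gamma^2)$ as before. The proof of Lemma 9 now gives a terminal point, and Lemma 10 gives the bound $\Omega(d^2)$. ∎
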